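# Sketching Entity Resolution Results: A Tight Trade-off for Every Additive Metric

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An Entity Resolution (ER) result is evaluated by its distance from a gold standard, and there are many distances to choose from. We ask how much of the gold standard an evaluation needs. We consider all *additive metrics*: symmetric distances that satisfy the triangle inequality, ignore the names of records, and add up over disjoint data sets. For each of them we determine, up to an absolute constant, the best approximation factor achievable with $b$ bits. It is the largest ratio between the distances of two explicit "grid" examples. The lower bound holds for every $b\ge2$ and for randomized protocols with any number of rounds. Non-interactive sketches with shared randomness match it once $b$ is polylogarithmic in the number of records $N$ and in the numerical range of the metric. We thus obtain an exact criterion for which polynomially bounded additive metrics have constant-factor sketches of polylogarithmic size. Variation of Information is as hard as any additive metric: its optimal factor is $\Theta(\log N/\log b)$ for $b$ between a polylogarithm of $N$ and $N$.

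## 1. INTRODUCTION

Entity Resolution (ER) divides a collection of records into clusters, one per real-world entity. The quality of an ER result is its distance from a gold standard. Menestrina, Whang and Garcia-Molina [1] showed that the usual measures often rank results differently. They proposed a configurable family, the generalized merge distance ($GMD$), which includes the pairwise distance and Variation of Information ($VI$). They also observed that a gold standard can be very large and is consulted many times, and they gave a linear-time algorithm for a broad part of their family.

Linear time is optimal if each evaluation starts from the full data. Suppose instead that the gold standard is summarized once in a short *sketch*, or is held by another party who answers a few questions about it. Which measures can still be evaluated, and how accurately?

| Set | Partition | Pairwise distance | $VI$ |
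|---|---|---|---|
| Gold standard | $\{abcd,\ efgh,\ ijkl,\ mnop\}$ | 0 | 0 |
| $R_1$ | $\{abef,\ cdgh,\ ijmn,\ klop\}$ | 32 | 2 |
| $R_2$ | $\{aeim,\ bfjn,\ cgko,\ dhlp\}$ | 48 | 4 |

**Table 1: Coarse and fine mixing of entities**

Table 1 gives an example. Result $R_1$ breaks each entity into two pieces, and $R_2$ breaks it into single records. Now enlarge the example to $n$ entities of $n$ records. The pairwise distance, which counts pairs clustered together in only one of the partitions, rates $R_2$ less than twice as bad as $R_1$. But $VI$ rates it $\log n$ times as bad.

We show that this comparison decides the question for every additive metric. With $b$ bits one cannot tell whether entities are broken into $b^{O(1)}$ pieces or into far more. Everything else that affects the metric can be estimated within a constant factor. We do not assume that the metric is a $GMD$, is monotone, or is given by a formula.

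The paper makes the following contributions:

- We define the *grid ratio* of an additive metric and state the main theorem (Section 2). After reviewing earlier work, we express the metric through charges to individual records (Sections 3–4).
- We construct a $b$-bit sketch whose approximation factor is at most a constant times the grid ratio, for $b$ above a polylogarithmic threshold (Section 5).
- We prove that no $b$-bit protocol, however interactive, beats the grid ratio by more than a constant (Section 6).
- We derive the criterion for sketchability and apply the theorem to specific measures (Section 7).

## 2. FRAMEWORK

An ER result $R$ and a gold standard $S$ are partitions of the same finite set of records. The cluster of $R$ containing $x$ is $R(x)$. A *cell* is a nonempty intersection of a cluster of $R$ with a cluster of $S$. A partition is *$n$-uniform* if all its clusters have size $n$. Logarithms have base 2. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\approx Y$ if also $Y\lesssim X$.

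**Definition 2.1.** *An* additive metric *assigns a number $d(R,S)\ge0$ to every two partitions of the same finite set, such that:*

1. *$d(R,R)=0$, $d$ is symmetric, and $d$ satisfies the triangle inequality.*
2. *Renaming the records by a bijection does not change $d$.*
3. *$d(R\cup R',S\cup S')=d(R,S)+d(R',S')$ when the two pairs partition disjoint sets.*

Distinct partitions may be at distance zero. The *range* $\Delta$ of $d$ on $N$ records is its largest value divided by its smallest nonzero value, or 1 if all values vanish.

**Definition 2.2.** *In a* $b$-bit protocol, *one party holds $R$ and another holds $S$. They share random bits and exchange at most $b$ bits, and one of them outputs a number $E$. In a* $b$-bit sketch, *each partition is separately mapped to $b$ bits using shared randomness, and $E$ is computed from the two strings. The* factor *is $\alpha$ if, for all partitions $R,S$ of the $N$ records, $d(R,S)\le E\le\alpha\,d(R,S)$ with probability at least $2/3$.*

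Every $b$-bit sketch gives a $b$-bit protocol. Protocols also cover any evaluator who asks $b$ yes/no questions, of any kind, about the gold standard.

**Definition 2.3.** *For $2\le m\le n$, the* $(n,m)$-grid *has records $(i,z)$ with $1\le i\le n$ and $z\in\mathbb Z_m$. Partition $R$ groups them by $z$, and $S$ groups them by $z+i \bmod m$. Let $g_n(m)=d(R,S)/m$. The* grid ratio *is*

$$A_d(N,b)=\max_{2\le m\le n,\ mn\le N}\ \frac{g_n(m)}{g_n(\min(m,b))},\qquad\text{with }0/0=1 .$$

Thus $g_n(m)$ is the cost per entity of breaking entities of size $n$ into $m$ nearly equal pieces and remixing them.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every additive metric $d$ and all integers $N\ge4$ and $b\ge2$:*

*(a) If $b\ge(\log N\Delta)^C$, there is a $b$-bit sketch with factor at most $C\,A_d(N,b)$.*

*(b) Every $b$-bit protocol has factor at least $A_d(N,b)/C$.*

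## 3. EXISTING RESULTS

Four lines of work are close to ours.

- *Families of measures.* Besides $GMD$ [1], there are the axiomatic characterizations of Meilă [2] and the shortest-path metrics of Rossi [3]. Xiang et al. [4] study measures that decompose over components and cells. Gösgens et al. [5] compare measures by formal properties, including linear running time. These works assume full access to both partitions.
- *Sketches for particular measures.* Distances that reduce to Hamming or Jaccard distance, such as the pairwise distance, can be sketched by the methods of Alon, Matias and Szegedy [6] and Broder [7].
- *Sketches for whole classes.* General results are known for information divergences [8], frequency sums [9], symmetric norms [10] and general norms [11]. They concern vectors whose coordinates the parties agree on. Here the natural vector lists the cell sizes, and neither party knows the cells.
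- *Independence testing.* Indyk and McGregor [12] estimate the dependence between two attributes of a stream. Andoni, Malkin and Nosatzki [13] study independence testing between two parties. Our lower bound must hide a much stronger dependence, in which each attribute determines the other up to a few candidates.

We know of no published result that gives the trade-off of Theorem 2.1. The techniques we borrow are credited where they are used.

## 4. RECORD CHARGES

For a record $x$, write $n_x=|R(x)|$, $n'_x=|S(x)|$ and $c_x=|R(x)\cap S(x)|$. Both halves of Theorem 2.1 use the following tool.

**Theorem 4.1.** *For every additive metric $d$ there are a pseudometric $\tau$ on the positive integers and concave nondecreasing functions $\psi_n$ on $[0,\infty)$, with $\psi_n(0)=0$, such that*

$$d(R,S)\approx\sum_x\Big[\tau(n_x,n'_x)+\psi_{n_x}\big(\log(n_x/c_x)\big)\Big],\tag{1}$$

$$|\psi_n(t)-\psi_{n'}(t)|\le2\tau(n,n')\quad\text{for all }t,\tag{2}$$

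$$\psi_n(\log(n/n'))\lesssim\tau(n,n')\quad\text{for }n'\le n.\tag{3}$$

The proof is in Appendix A. We often use that $\psi_n$ is subadditive and that $\psi_n(\lambda t)\le\max(1,\lambda)\psi_n(t)$.

The cells of the $(n,m)$-grid have size $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$, so $m^{1/3}\le n/c_x\le 2m$. Hence (1) gives

$$g_n(m)\approx n\,\psi_n(\log m).\tag{4}$$

It is convenient to pass to Jaccard similarity. Let $t_x=\log(|R(x)\cup S(x)|/c_x)$. For $\kappa\ge1$, define the *charge* and the *truncated charge* of $x$ by

$$\delta_x=\tau(n_x,n'_x)+\psi_{n_x}(t_x),\qquad \delta^\kappa_x=\tau(n_x,n'_x)+\psi_{n_x}(\min(t_x,\kappa)).$$

Let $D$ and $D_\kappa$ be their sums over all records. Since $\log(n_x/c_x)\le t_x\le\log(n_x/c_x)+\log(n'_x/c_x)$, applying (1) in both directions and using (2) shows that $D\approx d(R,S)$. Since $t_x\le\log N$, we also have $D_\kappa\le D\le D_\kappa\log N$.

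**Lemma 4.2.** *If $\kappa\ge1$ and $\kappa\gtrsim\log b$, then $d(R,S)\lesssim A_d(N,b)\,D_\kappa$.*

*Proof.* Write $A=A_d(N,b)\ge1$. Fix $r\in R$ of size $n\ge2$ and put $\psi=\psi_n$. By (1), it suffices to show that $\sum_{x\in r}\psi(\log(n/c_x))\lesssim A\sum_{x\in r}\delta_x^\kappa$.

A record with $c_x>n/2$ or $t_x\le\kappa$ contributes at most $\delta_x^\kappa$. Call the other records *deep*. They have $\delta^\kappa_x\ge\psi(\kappa)$. By (4), $\psi(\log m)\lesssim A\psi(\kappa)$ whenever $m\le n$ and $mn\le N$. If $n^2\le N$, taking $m=n$ finishes the proof.

Otherwise $m=\lfloor N/n\rfloor$ gives $\psi(\log(N/n))\lesssim A\psi(\kappa)$. Let $y$ count the records of $r$ with $c_x\le n/2$. Each of them has $\delta_x^\kappa\ge\psi(1)$. For deep $x$, write

$$\frac n{c_x}=\frac n{n'_x}\cdot\frac Nn\cdot\frac ny\cdot w_x,\qquad w_x=\frac{y\,n'_x}{Nc_x}.$$

By subadditivity we may treat the four factors separately, ignoring any that is below 1.

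- The first is covered by (3), and the second was just bounded.
- The third contributes at most $y\psi(\log(n/y))$ in total. This is zero if $y=n$. Otherwise $r$ has a cell of size $c=n-y>n/2$, and Lemmas A.1 and A.3(iii) bound it by a constant times $c\,\psi(\log(n/c))$, which we have already covered.
- We have $\sum_{x\in r}w_x\le y\sum_{s\in S}|s|/N=y$. So the fourth contributes at most $\sum_{x\text{ deep}}(1+w_x)\psi(1)\le2y\psi(1)$. □

## 5. COMPUTING SKETCHES

We now prove Theorem 2.1(a). For each scale $\theta$ we count the records whose charge is at least about $\theta$, in the spirit of the level sets of Indyk and Woodruff [14]. Each cluster receives a short label. The two labels of a record usually agree if its charge is far below $\theta$, and they certify a large charge if its truncated charge is well above $\theta$.

### 5.1 Comparing Label Vectors

**Lemma 5.1.** *Let $u,v\in\Sigma^N$ differ in $Z$ positions, and let $\mathcal P$ be a set of pairs of distinct symbols. From sketches of $u$ and $v$ with $(\varepsilon^{-1}\log N\log|\Sigma|)^{O(1)}$ bits, one can estimate $|\{x:(u_x,v_x)\in\mathcal P\}|$ within $\pm\varepsilon Z$ with probability at least $1-\varepsilon$.*

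*Proof.* This combines standard tools. The sketch of [6], applied to the indicator vector of $\{(x,u_x)\}$, gives $\hat Z\in[Z/2,2Z]$ with probability at least $1-\varepsilon/2$.

Let $Q=\lceil100\varepsilon^{-3}\rceil$, and view positions and symbols as elements of a field of odd prime order greater than $\max(N,|\Sigma|)$. For each $j\le\lceil\log N\rceil$, sample the positions independently with probability $2^{-j}$. Store $\sum u_xx^i$ and $\sum u_x^2x^i$ over the sample, for $0\le i<2Q$.

If at most $Q$ sampled positions differ, these sums determine $u_x-v_x$ and $u_x^2-v_x^2$ on the sample, because Vandermonde matrices are invertible. They therefore determine $(u_x,v_x)$ at every sampled position where $u_x\ne v_x$.

Use the least $j\ge0$ with $2^{-j}\hat Z\le Q/4$, and return $2^j$ times the sampled count. For $j=0$ this is exact. Otherwise $Q/16\le2^{-j}Z\le Q/2$, and Chebyshev's inequality bounds the failure probability by $2/Q+16/(\varepsilon^2Q)\le\varepsilon/2$. □

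### 5.2 The Labels

Let $k\ge C_0\log(N\Delta)$ be an integer, with $C_0$ a large constant, and let $\kappa=\log k$.

*Scales.* These are consecutive powers of two. The largest exceeds every possible value of $D$. The smallest, $\theta_0$, satisfies $30N\theta_0\le D_\kappa/4$ whenever $d(R,S)>0$. Since $D\approx d$ and $D_\kappa\ge D/\log N$, it suffices to use $O(\log N\Delta)\le k$ scales.

*Rounded sizes.* By Bartal's theorem [15], the pseudometric space $(\{1,\dots,N\},\tau)$ has a random partition into parts of diameter at most $\theta/4$ that separates any $n,n'$ with probability $\lesssim\tau(n,n')\log N/\theta$. Draw one for each scale, and let $\hat n$ be the least element in the part of $n$.

*Hashes.* For each power of two $\ell$ with $1\le\ell\le8\kappa N$, draw $k^2$ independent *hashes of length $\ell$*. Such a hash takes the first record of a cluster in each of $\ell$ independent random orders, as in [7], and maps this tuple to $\{1,\dots,k^4\}$ by a random function. It agrees on $R(x)$ and $S(x)$ with probability between $2^{-\ell t_x}$ and $2^{-\ell t_x}+k^{-4}$. There are at most $k$ lengths.

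*Labels.* At scale $\theta$, length $\ell$ is *active* for a cluster of size $n$ if $\psi_{\hat n}(\kappa/\ell)\ge\theta$. By (2), an active length satisfies

$$\psi_n(\kappa/\ell)\ge\theta/2.\tag{5}$$

The label of the cluster consists of $\hat n$ and all its hashes of active lengths. Each record inherits the label of its cluster.

*Flags.* Record $x$ is *flagged* at scale $\theta$ if $\tau(\hat n_x,\hat n'_x)\ge\theta$, or if some length is active for both $R(x)$ and $S(x)$ and all $k^2$ hashes of that length differ. This depends only on the two labels of $x$, and it implies that they differ.

Let $X_\theta$ be the number of flagged records and $Z_\theta$ the number of records whose labels differ. Put $X=\sum_\theta\theta X_\theta$.

**Lemma 5.2.** *With probability at least $0.9$, $D_\kappa/120\le X\le4D$. Moreover, $\mathbb E[\theta Z_\theta]\lesssim k^4D$ at every scale.*

*Proof.* With probability at least $1-Nke^{-k}$, whenever $\ell t_x\le\kappa$, some hash of length $\ell$ agrees on $R(x)$ and $S(x)$. In that event a flagged record has either $\tau(n_x,n'_x)\ge\theta/2$, or $t_x>\kappa/\ell$ for an active $\ell$. By (5), $\delta_x\ge\theta/2$ in both cases. Summing over scales gives $X\le4D$.

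Next let $\delta_x^\kappa\ge30\theta_0$, and let $\theta$ be the largest scale with $30\theta\le\delta^\kappa_x$. We claim that $x$ is flagged at this scale with probability at least $1-2k^{-2}$. We may assume $\tau(\hat n_x,\hat n'_x)<\theta$. Then $\tau(n_x,n'_x)<3\theta/2$, so $\psi_{n_x}(\min(t_x,\kappa))\ge28\theta$. In particular $t_x>0$, which forces $t_x\ge1/N$.

Let $\ell\ge1$ be the least power of two with $\ell t_x\ge4\kappa$. Then $\ell\le8\kappa N$ and $\kappa/\ell\ge\min(t_x,\kappa)/8$, so $\psi_{n_x}(\kappa/\ell)\ge7\theta/2$. Both rounded sizes are within $\tau$-distance $5\theta/4$ of $n_x$, so by (2) the length $\ell$ is active for both clusters. Each hash of this length agrees with probability at most $2k^{-4}$, and the claim follows.

By Markov's inequality, with probability at least $1-8k^{-2}$, the records that miss this flag carry at most $D_\kappa/4$ of the truncated charge. Those with $\delta_x^\kappa<30\theta_0$ carry at most $D_\kappa/4$. Every other record adds at least $\delta_x^\kappa/60$ to $X$. Hence $X\ge D_\kappa/120$.

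Finally, the rounded sizes of $x$ differ with probability $\lesssim\delta_x\log N/\theta$. For an active length $\ell$, concavity and (5) give $\delta_x\ge\min(1,\ell t_x)\,\theta/(2\kappa)$. A hash of that length differs with probability at most $\min(1,\ell t_x)\le2\kappa\delta_x/\theta$. A union bound over at most $k^3$ hashes proves the last assertion. □

*Proof of Theorem 2.1(a).* At each scale, sketch the label vector by Lemma 5.1 with $\varepsilon=k^{-7}$. The total size is at most $k^{C_1}$ for an absolute constant $C_1$. Take $k=\lfloor b^{1/C_1}\rfloor$. This is admissible when $C$ is large, and it gives $\kappa\approx\log b$.

With probability at least $0.9$, the resulting estimate of $X$ has error at most $\varepsilon\sum_\theta\theta Z_\theta\lesssim k^{-2}D\le D_\kappa/k$. So with probability at least $2/3$ the estimate lies between $D_\kappa/200$ and $5D$. By Lemma 4.2, multiplying it by a constant times $A_d(N,b)$ gives the required output. □

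## 6. LIMITS OF INTERACTION

We now prove Theorem 2.1(b) by showing that few bits cannot distinguish coarse mixing from independence. The argument is a corruption bound [16]. It combines density-restoring partitions [17] with hypercontractivity for global functions [18, 19]. Fei, Minzer and Wang [20] used a related combination for streaming lower bounds.

### 6.1 Two Distributions

Let $I$ be a set of records. The parties receive labelings $u,v\in[m]^I$. Fix an even integer $q\ge8$, put $\lambda=1/(1000q)$, and assume $m\ge\lambda^{-2}$.

Let $\Gamma$ be a symmetric stochastic $m\times m$ matrix that has norm at most $\lambda$ on vectors of mean zero and at most $k_0=q^{O(1)}$ nonzero entries per row. A power of the lazy walk on a constant-degree expander has these properties [21].

- In the *far* distribution, $u$ and $v$ are uniform and independent.
- In the *near* distribution, draw a uniform $h\in[m]^I$ and independent uniform permutations $\pi,\pi'$ of $[m]$. Then draw all $u_x$ from $\Gamma(\pi^{-1}h_x,\cdot)$ and all $v_x$ from $\Gamma(\pi'^{-1}h_x,\cdot)$, independently.

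In the near distribution, $u$ and $v$ are each uniform, and they are independent given $h$. At most $mk_0^2$ different pairs $(u_x,v_x)$ occur.

Let $\mu$ be the uniform measure. For a function $\varphi$ on a product space, let $\varphi^{=j}$ be the part of degree $j$ in its orthogonal (Efron–Stein) decomposition. The next lemma is a crude form of the level-$j$ inequality of Keller, Lifshitz and Marcus [19]. Appendix B proves it by their method.

**Lemma 6.1.** *Suppose that $0\le\varphi\le2^q$, and that for every set $J$ of coordinates the mean of $\varphi$ is at most $2^{|J|}$ after any fixing of the coordinates in $J$. Then $\|\varphi^{=j}\|_2\le(8q)^j$ for all $j$.*

**Lemma 6.2.** *If $\mathcal A\subseteq[m]^I$ has $\mu(\mathcal A)\ge2^{7-q}$, then in the near distribution the law of $h$ given $u\in\mathcal A$ is within total variation distance $1/10$ of uniform.*

*Proof.* We first cut $\mathcal A$ into pieces. While the remaining set $\mathcal A'$ has measure at least $2^{-7}\mu(\mathcal A)$, choose $J\subseteq I$ and $a\in[m]^J$ maximizing $2^{-|J|}\mu(\mathcal A'\mid u_J=a)$, and remove the piece $\mathcal A'\cap\{u_J=a\}$.

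Comparison with $J=\varnothing$ shows that the piece has density at least $2^{|J|-q}$ in its subcube. In particular $|J|\le q$. Condition on $u$ lying in this piece, and let $\varphi$ be the density of $u_{I\setminus J}$ with respect to the uniform measure. By maximality, $\varphi$ satisfies the hypotheses of Lemma 6.1.

Put $y_x=\pi^{-1}h_x$. The pair $(u,y)$ is independent of $\pi$. Given $u$, the $y_x$ are independent with laws $\Gamma(u_x,\cdot)$, since $\Gamma$ is symmetric. Thus $y_J$ is independent of $y_{I\setminus J}$, and the latter has density $\Gamma^{\otimes}\varphi$. We have

$$\|\Gamma^{\otimes}\varphi-1\|_2^2\le\sum_{j\ge1}\lambda^{2j}\|\varphi^{=j}\|_2^2\le\sum_{j\ge1}(8q\lambda)^{2j}<10^{-4}.$$

At a cost of $0.01$ in total variation we may therefore take $y_{I\setminus J}$ to be uniform. Then $h_{I\setminus J}$ is uniform and independent of $(\pi,y_J)$.

The hidden permutation takes care of the fixed coordinates. Two coordinates of $y_J$ coincide with probability $\Gamma^2(a_x,a_{x'})\le\lambda^2+1/m$. If all are distinct, then $h_J$ is a uniform tuple of distinct values. So $h_J$ is within $q^2(\lambda^2+2/m)<0.01$ of uniform.

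Averaging over the pieces and adding $2^{-7}$ for the remainder proves the lemma. □

**Theorem 6.3.** *No protocol whose transcript has at most $q-14$ bits, including its answer, distinguishes the near and far distributions with errors summing to at most $0.03$.*

*Proof.* By averaging, we may fix all coins. The inputs answered "far" then form at most $2^{q-14}$ disjoint rectangles $\mathcal A\times\mathcal B$. Those with a side of measure below $2^{7-q}$ have total far probability at most $2^{-7}$. The others therefore have total far probability at least $0.96$.

Consider one of the latter. By Lemma 6.2, $\Pr[u\in\mathcal A\mid h]\ge\mu(\mathcal A)/2$ for at least $4/5$ of all $h$, and likewise for $\mathcal B$. Since $u$ and $v$ are independent given $h$, the rectangle has near probability at least $\frac35\cdot\frac14\,\mu(\mathcal A)\mu(\mathcal B)$. So the error on the near distribution is at least $0.96\cdot0.15>0.03$. □

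### 6.2 From Labelings to ER Results

*Proof of Theorem 2.1(b).* Take a $b$-bit protocol with factor $\alpha\ge1$. Fix $2\le m\le n$ with $mn\le N$, and put $\psi=\psi_n$. By (4), we must show that $\psi(\log m)\lesssim\alpha\,\psi(\log\min(m,b))$.

Let $q$ be a sufficiently large even constant times $b$. If $m<(1000q)^2$, the claim follows from concavity. So assume $m\ge(1000q)^2$.

Let $|I|=mn$, and make the other $N-mn$ records singletons in both partitions. The first party turns $u$ into an $n$-uniform partition $R$ of $I$ by moving uniformly chosen surplus records to uniformly chosen vacancies. The second party forms $S$ from $v$ in the same way. Each class size has variance at most $n$. So with probability at least $0.99$, at most $100m\sqrt n$ records move in total.

*Near inputs.* At most $mk_0^2$ cells contain a record that neither party moved. Put $w_x=n/c_x$ for records in these cells and $w_x=1$ for the other records of $I$. The mean of $w_x$ is at most $k_0^2+1$, and $\psi\circ\log$ is concave on $[1,\infty)$. Every record outside these cells was moved. By (1) and Jensen's inequality, with probability at least $0.99$,

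$$d(R,S)\lesssim mn\,\psi(\log(k_0^2+1))+m\sqrt n\,\psi(\log n)\lesssim mn\,\psi(\log b).$$

*Far inputs.* Here $R$ and $S$ are independent, uniformly random $n$-uniform partitions, so $\mathbb E c_x=1+(n-1)^2/(mn-1)\le2n/m$. With probability at least $0.99$, at least half of the records have $c_x\le400n/m$. Since $m\ge400^2$, (1) then gives

$$d(R,S)\gtrsim mn\,\psi(\log m).$$

If $\psi(\log m)$ exceeded a large constant times $\alpha\psi(\log b)$, a threshold on the protocol's output would separate the two cases. A majority vote over a constant number of repetitions would then contradict Theorem 6.3. □

## 7. CONSEQUENCES FOR ER MEASURES

**Corollary 7.1.** *Let $d$ be an additive metric with $\log\Delta\le(\log N)^{O(1)}$. The following are equivalent as $N\to\infty$:*

1. *$d$ has constant-factor sketches of polylogarithmic size.*
2. *$d$ has constant-factor protocols with polylogarithmic communication.*
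3. *$A_d(N,\lceil\log N\rceil)$ is bounded.*

*Proof.* By (4) and concavity, replacing $b$ by a fixed power of $b$ changes $A_d(N,b)$ by a bounded factor. Now apply Theorem 2.1. □

**Corollary 7.2.** *For $(\log N\Delta)^C\le b\le N$, every additive metric has a $b$-bit sketch with factor $O(\log N/\log b)$. For $VI$, every $b$-bit protocol with $b\ge2$ has factor $\Omega(\log N/\log b)$.*

*Proof.* By (4) and concavity, $A_d(N,b)\lesssim\log N/\log b$. The additive metric $N\cdot VI=\sum_x\log(n_xn'_x/c_x^2)$ has $g_n(m)\approx n\log m$. Take $n=m=\lfloor\sqrt N\rfloor$. □

Table 2 lists further examples. All have range polynomial in $N$. The power costs give metrics by the triangle inequality for Tsallis entropies [22], and they interpolate between the pairwise distance and $VI$.

| Additive metric | Order of $g_n(m)$ | Order of the optimal factor |
|---|---|---|
| Pairwise distance ($GMD$ with cost $xy$) | $n^2$ | $1$ |
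| Number of clusters in only one partition | $1$ | $1$ |
| Fewest single-record moves | $n$ | $1$ |
| Sum of Jaccard distances between $R(x)$ and $S(x)$ | $n$ | $1$ |
| $GMD$ with cost $(x+y)^{1+\eta}-x^{1+\eta}-y^{1+\eta}$, $0<\eta\le1$ | $n^{1+\eta}\min(1,\eta\log m)$ | $\dfrac{\min(1,\eta\log N)}{\min(1,\eta\log b)}$ |
| $N\cdot VI$ | $n\log m$ | $\log N/\log b$ |

**Table 2: Optimal factors for $(\log N\Delta)^C\le b\le N$**

The table also separates the measures surveyed in [1]. The errors $1-pF_1$ and $1-cF_1$ are the first two metrics divided by sums of counts that the sketches can store. The error $1-K$ is within a constant factor of the fourth metric divided by $N$. So these three errors have constant-factor sketches of polylogarithmic size, whereas a constant factor for $VI$ needs $N^{\Omega(1)}$ bits, even with interaction.

## 8. CONCLUSION

For an additive metric, the accuracy obtainable from $b$ bits of the gold standard depends on one property: how much more the metric charges for shattering an entity than for breaking it into $b$ pieces. Above a polylogarithmic threshold, a sketch prepared in advance is within a constant factor of the best interactive protocol.

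Our constants are large, and we have counted bits rather than running time. The theorem does not cover asymmetric configurations of $GMD$, or those that violate the triangle inequality, such as the basic merge distance of [1]. We leave open the trade-off for these measures, and the question of which additive metrics have small sketches with factor $1+\varepsilon$.

# APPENDIX

## A. DERIVING THE RECORD CHARGES

This appendix proves Theorem 4.1. We write $KP$ for $K$ disjoint copies of a partition $P$. Additivity lets us take copies and add idle clusters freely.

By invariance, $d(P,\sigma P)$ is subadditive under composition of permutations $\sigma$ of the records. Also, for every partition $T$,

$$d(P,\sigma P)\le d(T,\sigma T)+2d(P,T).\tag{6}$$

In particular, to exchange pairs of records it suffices to bring each pair into a common cluster of some $T$, since then $\sigma T=T$.

### A.1 The Functions $\tau$ and $\psi_n$

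Let $\tau(n,n')$ be the infimum of $d(P,P')/|I|$ over all $n$-uniform $P$ and $n'$-uniform $P'$ on a common nonempty set $I$. Two such pairs can be composed after taking copies and renaming, so $\tau$ is a pseudometric.

Let $p$ be a set of $n$ records and $\xi:p\to V$, where $V$ is a finite vector space over $\mathbb F_2$. On $p\times V$ take $P=\{p\times\{z\}:z\in V\}$ and $\sigma_\xi(x,z)=(x,z+\xi(x))$. Define

$$F(\xi)=d(P,\sigma_\xi P)/|V|.$$

Then $F(\xi+\xi')\le F(\xi)+F(\xi')$. Moreover, $F$ vanishes on constants and is unchanged by injective linear maps of $V$.

Call $\gamma$ *generic* for a partition $Q$ if it assigns linearly independent vectors to the classes of $Q$. For a partition $Q$ of $p$, all generic maps have the same value, which we denote by $F(Q)$. If $\xi$ is constant on the classes of $Q$, then $(\xi,0)=(\xi,\gamma)+(0,\gamma)$ is a sum of two generic maps. Hence

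$$F(\xi)\le2F(Q).\tag{7}$$

For partitions $P,P'$ of $I$ and $\xi:I\to V$, applying (6) on $I\times V$ gives

$$\Big|\sum_{p\in P}F(\xi|_p)-\sum_{p\in P'}F(\xi|_p)\Big|\le2d(P,P').\tag{8}$$

Put $H(Q|P)=\sum_{p\in P}F(Q|_p)$. Taking $\xi$ generic for $Q$, and noting that $H(Q|Q)=0$, we obtain

$$H(Q|P')\le H(Q|P)+2d(P,P'),\qquad H(Q|P)\le2d(P,Q).\tag{9}$$

Define $a_n(t)=\mathbb E F(\xi)/n$, where the values of $\xi$ are independent. They are Bernoulli$(t)$ in $\mathbb F_2$ if $0<t\le1/2$, and uniform in $\mathbb F_2^t$ if $t$ is a positive integer. Let $\psi_n$ be the infimum of all affine functions with nonnegative coefficients that dominate $a_n$ on this domain. It is concave and nondecreasing. By (8), $|a_n-a_{n'}|\le2\tau(n,n')$, which proves (2).

We drop the subscript $n$ when it is fixed. Let $\Phi(m)$ be the maximum of $F(\xi)$ over $\xi:p\to\mathbb F_2^m$. It is nondecreasing and subadditive. Let $\chi(y)=F(1_Y)$ for $|Y|=y$, so that exchanging $y$ records between two clusters of size $n$ costs $2\chi(y)$. The function $\chi$ is subadditive, and $\chi(y)=\chi(n-y)$. Subadditivity gives $a_n(t)\le t\chi(1)$, so $\psi(0)=0$.

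If $y'\le y\le n/2$, one exchange of $y$ records can bring two given sets of size $y'$, lying in different clusters, into the same cluster. By (6), $\chi(y')\le2\chi(y)$. Subadditivity then gives

$$\chi(y')\le(2+y'/y)\,\chi(y)\qquad(1\le y\le n/2,\ 0\le y'\le n).\tag{10}$$

**Lemma A.1.** *For integers $m\ge1$ and $1\le y\le n/2$, we have $n\psi(m)\approx\Phi(m)$ and $n\psi(y/n)\approx\chi(y)$. Consequently $c\,\psi(\log(n/c))\approx\chi(n-c)$ for $n/2<c\le n$.*

*Proof.* The function $t\mapsto(1+t/m)\Phi(m)/n$ dominates $a_n$. By (10), $\Phi(1)\le(3n/2y)\chi(y)$, and $t\mapsto(2+2nt/y)\chi(y)/n$ also dominates $a_n$. This proves both upper bounds on $\psi$.

Every map into $\mathbb F_2^m$ is a sum of two uniformly random maps, so $\Phi(m)\le2na_n(m)$.

Let $Y$ be binomial with parameters $n$ and $y/n$, and let $Y^*=\min(Y,n-Y)$. By (10), $\chi(Y)\ge\chi(y)Y^*/(y+2Y^*)$. We have $\mathbb EY^*\ge\mathbb E[Y(n-Y)]/n\ge y/4$ and $\mathbb E[Y^*(y+2Y^*)]\le5y^2$. The Cauchy–Schwarz inequality gives $na_n(y/n)\ge\chi(y)/80$.

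The last assertion follows from $w\le\log\frac1{1-w}\le2w$ for $0\le w\le1/2$. □

### A.2 Exchanging Many Pieces

An *exchange system* in $P$ is a family of pairwise disjoint sets, each inside a cluster, matched in pairs of equal size. It defines an involution $\sigma$ that exchanges matched sets. Its *degree* is the largest number of these sets in one cluster.

**Lemma A.2.** *Let $m\ge1$, and let $\xi:[n]\to V=\mathbb F_2^m$ take each value at least $n/2^{m+1}$ times. If $P$ has $M$ clusters of size $n$, every exchange system of degree at most $2^{m+1}$ satisfies $d(P,\sigma P)\le64MF(\xi)$.*

*Proof.* Discard pairs that lie in one cluster. Cut the other sets into matched pieces of size at most $\lceil n/2^{m+1}\rceil$. The pairs now form a multigraph on the clusters with degree at most $2^{m+2}$. Color its edges properly with $2^{m+3}$ colors, and divide the colors into 16 groups of $2^{m-1}$. It suffices to bound the cost of one group by $4MF(\xi)$.

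Give each color of the group its own two elements $v,v'\in V$. Let $\pi_v$ be the permutation of clusters that exchanges the endpoints of each edge of that color, and let $\pi_{v'}$ be the identity.

Take $|V|$ copies of $P$, and name the records in copy $z$ of cluster $\omega$ as $(x,\omega,z)$ with $x\in[n]$. Choose the names so that, in copy $z$, each edge has one piece at positions with $\xi(x)=z+v$ and the other at positions with $\xi(x)=z+v'$. This is possible because the fibers of $\xi$ are large enough and the pieces in a cluster have different colors.

Let $\sigma_\xi(x,\omega,z)=(x,\omega,z+\xi(x))$ and $\Theta(x,\omega,z)=(x,\pi_z\omega,z)$. The first has cost $M|V|F(\xi)$. The second permutes whole clusters and has cost zero. The permutation $\rho=\sigma_\xi\Theta\sigma_\xi$ sends $(x,\omega,z)$ to $(x,\pi_{z+\xi(x)}\omega,z)$, so it brings the two pieces of every edge into one cluster. Apply (6) with $T=\rho^{-1}(|V|P)$ and divide by $|V|$. □

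**Lemma A.3.**

*(i) An exchange system of degree at most $k$, where $2\le k\le n$, on $M$ clusters of size $n$ has cost $\lesssim Mn\psi(\log k)$.*

*(ii) If all classes of a partition $Q$ of $p$ have size at most $c\le n/2$, then $F(Q)\gtrsim n\psi(\log(n/c))$.*

*(iii) For $1\le y\le n/2$, $y\,\psi(\log(n/y))\lesssim\chi(y)$.*

*Proof.* (i) Use Lemmas A.2 and A.1 with $m=\lfloor\log k\rfloor$ and fibers as equal as possible.

(ii) Let $m\ge1$ be largest with $(2^m-1)c\le n/2$. Then $\log(n/c)\le3m$. Distribute the classes among $2^m$ groups, always adding to the smallest group. Group sizes differ by at most $c$, so each is at least $n/2^{m+1}$. The groups define a map $\xi$ as in Lemma A.2, and $F(\xi)\le2F(Q)$ by (7). For any $\xi':p\to\mathbb F_2^m$, the permutation $\sigma_{\xi'}$ comes from an exchange system of degree at most $2^m$. Hence $\Phi(m)\le128F(Q)$.

(iii) Take $Q$ with $\lceil n/y\rceil$ classes of size at most $y$. Subadditivity and (10) give $F(Q)\le3\lceil n/y\rceil\chi(y)$. Now apply (ii). □

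### A.3 Partitions with Matching Sizes

The *term* of a cell of size $c$ inside a $P$-cluster of size $n$ is $c\,\psi_n(\log(n/c))$. Let $\Psi(Q|P)$ be the sum of the terms of all cells of $P$ and $Q$. Coarsening $Q$ cannot increase $\Psi(Q|P)$.

A cell is *major* if $c>n/2$ and *minor* otherwise. When $\psi(1)>0$, the *level* of a minor cell is the integer $j\ge0$ with $2^j\le\psi(\log(n/c))/\psi(1)<2^{j+1}$. We call $P$ and $Q$ *size-matched* if $|P(x)|=|Q(x)|$ for all $x$.

**Lemma A.4.** *If $P$ and $Q$ are size-matched, then $d(P,Q)\lesssim\Psi(Q|P)$.*

*Proof.* By additivity, assume that both are $n$-uniform with $n\ge2$. Then $\Psi(Q|P)=\Psi(P|Q)$, and we call this value $\Psi$. If $\psi(1)=0$, then $\chi(1)=0$, all transpositions are free, and $d(P,Q)=0$. So assume $\psi(1)>0$.

Let $\tilde P$ consist of $P$ and a disjoint copy of $Q$. Exchanging every cell with its copy costs $2d(P,Q)$. By Lemma A.1, exchanging a major cell costs at most a constant times its term. It remains to exchange the minor cells.

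We sort these cells and their copies into new *helper* clusters of size $n$. Loads of size at most $n$ and total size $M$ can be packed, uncut, into $2M/n+1$ helpers. A load of size $y$ is moved by exchanging it with original records of its helper, at cost $2\chi(y)$.

First move the minor cells of each cluster of $\tilde P$, as one load, into helpers of level 0. This costs $\lesssim\Psi$, by Lemma A.1 for clusters with a major cell and by $\chi(n)=0$ for the others. Then, for $j=0,1,\dots$, move the cells of level above $j$ in each level-$j$ helper, as one load, into helpers of level $j+1$. This costs at most $2\Phi(1)\lesssim n\psi(1)$ per helper.

Call the result $T$. If $M_j$ is the total size of the cells and copies of level at least $j$, there are at most $2M_j/n+1$ helpers of level $j$. In $T$, the level-$j$ cells form an exchange system on these helpers. Its degree is at most $n/c$, where $c$ is the smallest size of a level-$j$ cell. By Lemma A.3(i), it costs $\lesssim2^jn\psi(1)$ per helper. Thus (6) gives

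$$d(P,Q)\lesssim\Psi+\psi(1)\sum_{j\le j_{\max}}2^j(M_j+n)\lesssim\Psi+2^{j_{\max}}n\psi(1).$$

Apply this to $KP$ and $KQ$, divide by $K$, and let $K\to\infty$. □

**Lemma A.5.** *Let the records be colored, with color classes $\mathcal C$, and let copies inherit colors. If $K$ is a multiple of every cluster size of $P$, there is a partition $P^*$, size-matched with $KP$, whose clusters are monochromatic and which satisfies $d(KP,P^*)\lesssim K\Psi(\mathcal C|P)$.*

*Proof.* Let $e$ be a cell of $P$ and $\mathcal C$, of size $c$, in a cluster of size $n$. Write $n=ac+y$ with $0\le y<c$. Arrange the $K$ copies of $e$ into $Kc/n$ clusters. Each takes $a$ whole copies and $y$ records cut consecutively from the remaining copies. The resulting cells of $KP$ and $P^*$ are at most $K$ whole copies of $e$ and at most $2K$ pieces of size at most $y$.

For $y'\le w\le n/2$, concavity gives

$$y'\psi(\log(n/y'))\le y'\big(1+\log(w/y')\big)\psi(\log(n/w))\le2w\,\psi(\log(n/w)).$$

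If $e$ is minor, take $w=c$. If $e$ is major, take $w=y=n-c$ and use Lemmas A.3(iii) and A.1. In both cases the term of a piece is at most a constant times the term of $e$. Lemma A.4 finishes the proof. □

**Lemma A.6.** *For all $P$ and $Q$, $H(Q|P)\approx\Psi(Q|P)$.*

*Proof.* It suffices to treat $P=\{p\}$. Lemma A.4, applied to the pair that defines $F(Q)$, gives $F(Q)\lesssim\Psi(Q|P)$.

For the converse, let $y$ be the total size of the minor cells and $y_j$ the total size at level $j$. We may assume $y>0$ and $\psi(1)>0$. Let $E_0$ be the sum of $y\psi(\log(n/y))$, $y\psi(1)$, and the term of the major cell if there is one.

With a major cell, $E_0\lesssim\chi(y)\le2F(Q)$ by Lemmas A.1 and A.3(iii) and by (7). Without one, $E_0=n\psi(1)\lesssim F(Q)$ by Lemma A.3(ii). Put $Y=\psi(1)\sum_j2^jy_j$. Since $\Psi(Q|P)\le E_0+2Y$, it remains to bound $Y$.

Color the records by level, giving the major cell its own color, and apply Lemma A.5. The partition $P^*$ has $Ky_j/n$ clusters of color $j$. By Lemma A.3(ii), each contributes $\gtrsim n2^j\psi(1)$ to $H(KQ|P^*)$. So (9) gives

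$$Y\lesssim F(Q)+\Psi(\mathcal C|P).$$

Subadditivity of $\psi$, followed by Gibbs' inequality with weights $2^{-j-1}$, gives

$$\Psi(\mathcal C|P)\le E_0+\psi(1)\sum_jy_j\log(y/y_j)\le E_0+\psi(1)\sum_j(j+1)y_j.$$

For every $\varepsilon>0$ there is $C_\varepsilon$ with $j+1\le\varepsilon2^j+C_\varepsilon$ for all $j$. Hence $Y\lesssim F(Q)+(1+C_\varepsilon)E_0+\varepsilon Y$. Choosing $\varepsilon$ to be a small absolute constant yields $Y\lesssim F(Q)$. □

### A.4 Arbitrary Partitions

*Proof of Theorem 4.1.* By Lemma A.6 and (9), $\Psi(S|R)\lesssim d(R,S)$. If $R$ is $n$-uniform and $S$ is $n'$-uniform, all cells have size at most $n'$, and (3) follows.

Let $U=\sum_x\tau(n_x,n'_x)$, and color each record by $(n_x,n'_x)$. The colors are constant on cells. So Lemma A.5 gives monochromatic partitions $R^*$ and $S^*$ with

$$d(KR,R^*)\lesssim K\Psi(S|R),\qquad d(KS,S^*)\lesssim K\Psi(R|S).$$

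On color $(n,n')$, the partition $R^*$ is $n$-uniform and $S^*$ is $n'$-uniform. Therefore $KU\le d(R^*,S^*)\lesssim Kd(R,S)$. This proves one direction of (1).

For the other, fix $\varepsilon>0$. For suitably divisible $K$, the definition of $\tau$ lets us convert $R^*$, color by color, into a partition $R'$ that is size-matched with $KS$ and satisfies $d(R^*,R')\le K(U+\varepsilon)$. Thus $d(KR,R')\lesssim K(\Psi(S|R)+U+\varepsilon)$. By Lemmas A.4 and A.6 and by (9),

$$d(R',KS)\lesssim H(KS|R')\le KH(S|R)+2d(KR,R')\lesssim K(\Psi(S|R)+U+\varepsilon).$$

Add the two bounds, divide by $K$, and let $\varepsilon\to0$. □

## B. THE LEVEL INEQUALITY

This appendix proves Lemma 6.1, following [18, 19]. Let $\rho=1/(2q)$, and let $L_x$ subtract the mean in coordinate $x$. Let $\partial_{J,a}\varphi$ be $(\prod_{x\in J}L_x)\varphi$ with the coordinates in $J$ fixed to $a$.

*One coordinate.* Write a function as $e+Z$, where $e$ is constant and $\mathbb EZ=0$. Let $G(Z)$ be obtained by expanding $Z$ in a fixed orthonormal basis of the mean-zero functions and replacing the basis by independent standard Gaussians. Define the linear maps $T(e+Z)=e+\rho Z$ and $\mathcal G(e+Z)=e+q^{-1/2}G(Z)$. Since $q$ is even and $(1+\rho)^q\le3$, Taylor's theorem gives

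$$\mathbb E(e+\rho Z)^q\le e^q+3\tbinom q2\rho^2\big(e^{q-2}\,\mathbb EZ^2+\mathbb EZ^q\big)\le\|\mathcal G(e+Z)\|_q^q+\|Z\|_q^q.$$

*Many coordinates.* Gaussian hypercontractivity states that multiplying the degree-$j$ part of a multilinear Gaussian polynomial by $q^{-j/2}$, for every $j$, gives a polynomial whose $L_q$ norm is at most the original $L_2$ norm. Apply the one-coordinate inequality to each coordinate in turn, and then this fact to the Gaussian coordinates. For every function $W$ we obtain

$$\|T^{\otimes}W\|_q^q\le\sum_J\mathbb E_a\|\mathcal G^{\otimes}\partial_{J,a}W\|_q^q\le\sum_J\mathbb E_a\|\partial_{J,a}W\|_2^q.\tag{11}$$

*Induction.* Let $\|\varphi\|_*$ be the least $\gamma$ such that $|\varphi|\le2^q\gamma$ and the mean of $|\varphi|$ is at most $2^{|J|}\gamma$ after any fixing of any set $J$ of coordinates. This is a norm. We show that $\|\varphi^{=j}\|_2\le(8q)^j\|\varphi\|_*$ for all real $\varphi$, by induction on $j$. The case $j=0$ is immediate.

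Let $j\ge1$, $\|\varphi\|_*=1$ and $W=\varphi^{=j}$, and suppose that $\|W\|_2>(8q)^j$. The function $\partial_{J,a}\varphi$ is a signed sum of $2^{|J|}$ averages of restrictions of $\varphi$, so $\|\partial_{J,a}\varphi\|_*\le4^{|J|}$. Also $\partial_{J,a}W=(\partial_{J,a}\varphi)^{=j-|J|}$, which vanishes for $|J|>j$. By induction, $\|\partial_{J,a}W\|_2\le\|W\|_2$ for all $J$ and $a$.

Orthogonality gives $\sum_J\mathbb E_a\|\partial_{J,a}W\|_2^2=2^j\|W\|_2^2$. So (11) yields $\|W\|_q\le(2/\rho)^j\|W\|_2=(4q)^j\|W\|_2$. By Hölder's inequality,

$$\|W\|_2^2=\langle\varphi,W\rangle\le\|\varphi\|_\infty^{1/q}\|\varphi\|_1^{1-1/q}\|W\|_q\le2(4q)^j\|W\|_2.$$

Hence $\|W\|_2\le(8q)^j$, a contradiction. □
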